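# Node Differentially Private Sublinear Average Degree Approximation with Optimal Query Complexity

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

This paper strengthens private sublinear approximation of the average degree $\bar d$ from edge privacy to node privacy. For graphs with $\bar d\ge1$, we give a pure $\epsilon$-node differentially private estimator that makes $O(\alpha^{-2}\log(2/\alpha)(\sqrt n+1/\epsilon))$ degree and neighbor queries in expectation. Its error is $\alpha\bar d$ plus a privacy term that, up to a factor of order $\log\log\frac{16}{\alpha\epsilon}$, cannot be avoided even by reading the whole graph. For graphs with a known maximum degree $D$, the privacy term is $O(D/(\epsilon n))$, and privacy still holds on all graphs. For fixed $\alpha$, we prove that the query complexity of this task is $\Theta(\sqrt n+1/\epsilon)$. We also show that degree queries alone do not suffice: already at constant $\epsilon$, a node-private factor-3 approximation needs $\Omega(n)$ of them.

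## 1 INTRODUCTION

Social and financial networks are often too large to read in full and too sensitive to summarize exactly. Sivasubramaniam, Li and He [18] addressed both problems for the average degree $\bar d$. Building on Feige's estimator [11], which presupposes $\bar d\ge1$, they obtained a ratio of $2+\alpha+O(\frac{\alpha}{\epsilon\sqrt n})$ from $O(\sqrt n/\alpha)$ degree queries under $\epsilon$-edge differential privacy (DP). Blocki, Grigorescu and Mukherjee [4] added neighbor queries and reached the ratio $1+\alpha$. Black-box transformations [5, 19] followed, and Tětek's [19] gives $\tilde O(\sqrt{n/\bar d}/(\alpha\epsilon)^2)$ queries. Without privacy, $\tilde O(\sqrt{n/\bar d}/\alpha^2)$ queries suffice [8, 9].

These private estimators hide one relationship. Hiding one person requires *node* privacy, which [18] leaves open. One node can change $\bar d$ by almost 2, so the transformations of [5, 19] give an additive error of order $1/\epsilon$. On a sparse graph this can exceed the answer. Lipschitz extensions [1, 6, 14, 17] and the shifted inverse mechanism [10] reduce the error to roughly $D/(\epsilon n)$ at maximum degree $D$, but they read the whole graph. The sublinear-time oracle of [1] also reads it during preprocessing. The node-private testers of [12] either work in the dense model or assume a degree bound for privacy. To our knowledge, no earlier sublinear algorithm is node-private on all graphs and has error $o(1/\epsilon)$ on graphs of constant degree.

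In this work, we obtain the privacy error of the full-access algorithms with a sublinear number of queries. The main obstacle is that degrees do not tell us which vertices to discard. Adding $1/\epsilon$ hubs to a sparse graph raises every degree by $1/\epsilon$, yet a private estimate must still resemble the estimate for the original graph.

Our algorithm selects vertices with a memoryless, continuous-time variant of the greedy matching oracle of Nguyen and Onak [15]. The average cost of the original oracle was bounded in [2, 20], and the stability of greedy matchings was used for privacy in [4, 6]. We show that the variant is stable and that its cost obeys an exact conservation law. We then count the edges among the selected vertices by Poisson sampling. Laplace noise was used to hide sampling error in [19]. In our setting, noise that does not grow with $1/\epsilon$ is enough to give the sampled count low *coupled* sensitivity in the sense of [4].

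Let $d_0\ge1$ be a public lower bound on $\bar d$, needed only for accuracy. Let $\Lambda_k$ be the sum of the $k$ largest degrees, and put

$$Q=\frac{\log(2/\alpha)}{\alpha^2}\left(\sqrt{\frac n{d_0}}+\frac1{\epsilon d_0}\right).$$

Our contributions are the following.

- We give an $\epsilon$-node-DP estimator with $O(Q)$ expected queries and error $\alpha\bar d+O(\Lambda_k/n)$, where $k=\lceil\epsilon^{-1}\ln\ln\frac{16}{\alpha\epsilon}\rceil$. It needs no degree bound. The query bound is independent of $\epsilon$ whenever $\epsilon\ge1/\sqrt{nd_0}$.
- For $D$-bounded graphs, we obtain relative error $\alpha+O(\frac{D}{\epsilon n\bar d})$. When $D\le\alpha\bar d\sqrt n$, the ratio is $1+\alpha+O(\frac\alpha{\epsilon\sqrt n})$, now under node privacy.
- We prove that node privacy requires $\Omega(1/(\alpha^2\epsilon d_0))$ queries. Together with the non-private lower bound, this makes $Q$ optimal for fixed $\alpha$.
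- We prove that the theorem of [18] has no node-private analogue that uses only degree queries.

**Organization.** Section 2 fixes the model. Section 3 gives the estimators and their analysis. Section 4 proves the lower bounds, and Section 5 discusses what remains open.

## 2 BACKGROUND

**Average Degree Approximation.** Let $G=(V,E)$ be a simple graph on a known set of $n$ vertices, with $m$ edges and $\bar d=2m/n$. Vertex $v$ has neighborhood $N(v)$ and degree $d_v$. A *degree query* returns $d_v$. A *neighbor query* returns the $i$th entry of the arbitrarily ordered adjacency list of $v$. A graph is *$D$-bounded* if all its degrees are at most $D$. We set $\Lambda_k=2m$ for $k>n$, and write $x_+=\max(x,0)$.

Let $h$ be the largest integer such that at least $h$ vertices have degree at least $h$. At most $h$ vertices have degree greater than $h$, and

$$h^2\le 2m\le 2nh. \tag{1}$$

**Differential Privacy.** Two graphs on $V$ are *node-neighbors* if they differ only in edges incident to one vertex.

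**Definition 1 (Node Differential Privacy).** *An algorithm $A$ is $\epsilon$-node-DP if $\Pr[A(G)\in R]\le e^\epsilon\Pr[A(G')\in R]$ for all node-neighbors $G,G'$ and all events $R$.*

Node-DP implies edge-DP. As in [4, 18], only the output is released, and the queries are not.

The *sensitivity* of a function is its largest change between node-neighbors. We write $\mathrm{Lap}(b)$ for noise with density $e^{-|x|/b}/(2b)$. We use three standard facts [7].

- Adding $\mathrm{Lap}(\sigma/\epsilon)$ to a function of sensitivity at most $\sigma$ is $\epsilon$-node-DP.
- If each score $q_j$ has sensitivity at most 1, then choosing $j$ with probability proportional to $e^{\epsilon q_j/2}$ is $\epsilon$-node-DP.
- Privacy parameters add under adaptive composition.

## 3 NODE-PRIVATE AVERAGE DEGREE APPROXIMATION

Throughout, $\epsilon\in(0,1]$, $\alpha\in(0,\frac12]$ and $1\le d_0\le n$. Put $K=\lceil1/\alpha\rceil$ and $r=8\lceil\ln K\rceil$. Every call to a subroutine uses fresh randomness, even on a vertex seen before. We have not optimized constants.

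### 3.1 Average Degree for General Graphs

The estimator has four subroutines. FREE is the matching oracle. KEEP uses it to retain vertices that have few retained neighbors. COUNT estimates the number of edges among retained vertices. It uses a second call to KEEP to label each vertex light ($s=1$) or heavy ($s=0$), and, following Goldreich and Ron [13], counts a light–heavy edge from its light end. SCALE privately sets the sampling rates.

---

**FREE$(v,t)$**

1. Query $d_v$. Go through the points $\tau$ of a Poisson process of rate $d_v$ on $[0,t)$ in increasing order.
2. At each point, query a uniform $u\in N(v)$. If FREE$(u,\tau)=1$, stop and return 0.
3. If no point remains, return 1.

**KEEP$(v,D)$**

1. Run FREE$(v,1/D)$ $r$ times, and draw $U$ uniformly from $\{r/4+1,\dots,r/2\}$.
2. Return 1 if at least $U$ runs returned 1, and return 0 otherwise.

**COUNT$(D,\theta,\rho)$**, for reals $0<\theta\le D$ and $\rho>0$

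1. Set $Y=0$. Perform steps 2–4 a Poisson$(\rho\theta n)$ number of times.
2. Draw a uniform $v\in V$. Set $X=0$, $a_v=$ KEEP$(v,D)$ and $s_v=$ KEEP$(v,\theta)$.
3. If $a_v=1$, make Poisson$(d_v/\theta)$ *probes*. A probe queries a uniform $u\in N(v)$, draws $a_u=$ KEEP$(u,D)$ and $s_u=$ KEEP$(u,\theta)$, and increments $X$ with probability $a_u(1+s_v-s_u)/2$.
4. Add $\min(X,K)$ to $Y$.
5. Return $(Y+\mathrm{Lap}(K))/\rho$.

**SCALE**

1. Set $b=\sqrt{nd_0}+15/\epsilon$. Sample each vertex independently with probability $1/b$, and query the sampled degrees $c_1\ge c_2\ge\cdots$.
2. Set $H=\max_i\min(bi,c_i)$, with $H=0$ for an empty sample. Set $\hat H=H+\mathrm{Lap}(b)$.
3. Return $M=\max\{nd_0,((\hat H-4b)_+/100)^2\}$ and $\theta=16\hat H_++200b$.

---

Algorithm 1 runs COUNT at several degree thresholds. It chooses one of them with the generalized exponential mechanism of Raskhodnikova and Smith [17], whose short analysis we include.

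---

**Algorithm 1** Node-Private Average Degree Estimator

1. Set $k=\lceil\epsilon^{-1}\ln\ln\frac{16}{\alpha\epsilon}\rceil$, $J=\lceil\log_4(4k/\alpha)\rceil$ and $\gamma=k+\frac6\epsilon\ln(100(J+1))$.
2. $(M,\theta)\leftarrow$ SCALE.
3. For $j=0,\dots,J$, set $D_j=4^j\alpha M/k$, $\sigma_j=800D_j$ and $\rho_j=400\cdot2^{-j}/(\alpha^2M)$, and compute $Z_j=$ COUNT$(D_j,\min(\theta,D_j),\rho_j)$.
4. Set $w_j=Z_j-2\gamma\sigma_j$ and $q_j=\min_i\frac{w_j-w_i}{\sigma_i+\sigma_j}$. Choose an index $\ell$ with probability proportional to $e^{\epsilon q_\ell/6}$.
5. Return $\hat d=\frac2n\big(Z_\ell+\mathrm{Lap}(3\sigma_\ell/\epsilon)\big)$.

---

We analyze privacy first. The lemmas stated in this subsection are proved in Section 3.3.

**Theorem 1.** *Algorithm 1 is $\epsilon$-node-DP on all graphs.*

*Proof.* By Lemma 1(a) below, step 2 is $\epsilon/3$-node-DP. Fix its output. The $Z_j$ are then independent. The output distribution is therefore unchanged if we generate each $Z_j$ by evaluating its quantile function at an independent uniform $U_j\in(0,1)$.

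Fix the $U_j$. By Lemma 2 below, $Z_j$ is now a deterministic function of $G$ with sensitivity at most $\sigma_j$. So each $q_j$ has sensitivity at most 1, and steps 4 and 5 are each $\epsilon/3$-node-DP. Averaging over the $U_j$, whose law does not depend on $G$, preserves the joint guarantee $2\epsilon/3$. Composing with step 2 gives the theorem. □

**Lemma 1.** *SCALE has the following properties.*

- *(a) It is $\epsilon/3$-node-DP and makes at most $\sqrt{n/d_0}$ expected queries.*
- *(b) If $\bar d\ge d_0$, then with probability at least $0.97$ both $M\le2m$ and $\theta\ge4h$.*
- *(c) On every graph, $\mathbb E\big[\frac{n\theta}{M}e^{2h/\theta}\big]=O\big(\sqrt{n/d_0}+\frac1{\epsilon d_0}\big)$.*

**Lemma 2.** *For all $D,\theta,\rho$ and $p\in(0,1)$, the $p$-quantile of the output of COUNT$(D,\theta,\rho)$ has sensitivity at most $800D$.*

We now turn to accuracy and cost.

**Theorem 2.** *Run Algorithm 1 with $\alpha$ divided by a suitable absolute constant. It makes $O(Q)$ expected queries on every graph. If $\bar d\ge d_0$, then with probability at least $5/6$,*

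$$|\hat d-\bar d|\le\alpha\bar d+O(\Lambda_k/n),\qquad k=\Big\lceil\epsilon^{-1}\ln\ln\tfrac{16}{\alpha\epsilon}\Big\rceil .$$

*Proof.* By Lemma 3(b) below and $\sum_j\rho_j\le800/(\alpha^2M)$, the expected cost of step 3 given $(M,\theta)$ is $O(r\alpha^{-2}\frac{n\theta}Me^{2h/\theta})$. Lemma 1(a) and (c) now give the query bound.

For accuracy, fix an output of SCALE with $M\le2m$ and $\theta\ge4h$. Lemma 3(a) applies to every $Z_j$. Since $kD_j=4^j\alpha M$ and $K\le2/\alpha$,

$$\operatorname{Var}Z_j\le0.08\cdot2^{-j}(\alpha m)(kD_j)+10^{-4}\,4^{-j}(kD_j)^2\le0.021\cdot2^{-j}(\alpha m+kD_j)^2 .$$

By Chebyshev's inequality and a union bound, with probability at least $0.95$ every $j$ satisfies

$$m-9\alpha m-kD_j-\sum_{v:\,d_v>D_j/4}d_v\ \le\ Z_j\ \le\ m+\alpha m+kD_j. \tag{2}$$

Let $\Delta$ be the $k$th largest degree, with $\Delta=0$ if $k>n$. Let $i$ be the least index with $D_i\ge4\Delta$. It exists because $D_J\ge4M\ge4n$. Then

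$$\sum_{v:\,d_v>D_i/4}d_v\le\Lambda_k,\qquad kD_i\le\max(\alpha M,16k\Delta)\le2\alpha m+16\Lambda_k .$$

Also $J=O(\ln\frac{16}{\alpha\epsilon})$, so $\gamma=O(k)$. Hence (2) gives $Z_i-3\gamma\sigma_i\ge m-R$ for some $R=O(\alpha m+\Lambda_k)$.

An index that maximizes $w_j$ has $q_j=0$. Thus $\Pr[q_\ell<-\gamma]\le(J+1)e^{-\epsilon\gamma/6}\le0.01$. When $q_\ell\ge-\gamma$, we have $w_\ell-w_i\ge-\gamma(\sigma_\ell+\sigma_i)$, that is,

$$Z_\ell-\gamma\sigma_\ell\ge Z_i-3\gamma\sigma_i\ge m-R .$$

On the other hand, (2) gives $Z_\ell\le m+\alpha m+\gamma\sigma_\ell/2$. The two bounds imply $\gamma\sigma_\ell\le2(R+\alpha m)$ and $|Z_\ell-m|\le R+2\alpha m$. With probability at least $0.99$, the noise in step 5 has magnitude at most $15\sigma_\ell/\epsilon\le15\gamma\sigma_\ell$.

The failure probabilities sum to at most $0.1$, and otherwise $|\hat d-\bar d|=O(\alpha\bar d+\Lambda_k/n)$. Dividing $\alpha$ by a constant changes $Q$, $k$ and $\Lambda_k$ by at most constant factors. □

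**Lemma 3.** *COUNT has the following properties on every graph.*

- *(a) If $\theta=D$ or $4h\le\theta\le D$, then $Z=$ COUNT$(D,\theta,\rho)$ satisfies*
$$m-8\alpha m-\sum_{v:\,d_v>D/4}d_v\le\mathbb EZ\le m,\qquad\operatorname{Var}Z\le\frac{32m}\rho+\frac{2K^2}{\rho^2}.$$
- *(b) For all $D,\theta>0$, COUNT$(D,\min(\theta,D),\rho)$ makes $O(r\rho n\theta e^{2h/\theta})$ expected queries.*

### 3.2 Average Degree for D-Bounded Graphs

When a degree bound is public, one threshold is enough and the double logarithm disappears. The bound is used only for accuracy.

**Theorem 3.** *For every $D>0$ there is an algorithm that is $\epsilon$-node-DP and makes $O(Q)$ expected queries, both on all graphs. On every $D$-bounded graph with $\bar d\ge d_0$, its error is at most $\alpha\bar d+O(D/(\epsilon n))$ with probability at least $5/6$.*

*Proof.* Run SCALE, compute $Z=$ COUNT$(4D,\min(\theta,4D),400/(\alpha^2M))$, and return $\frac2n(Z+\mathrm{Lap}(4800D/\epsilon))$. The quantiles of $Z$ have sensitivity at most $3200D$, so privacy follows as in Theorem 1. The query bound follows as in Theorem 2.

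On the event of Lemma 1(b), Lemma 3(a) gives $|\mathbb EZ-m|\le8\alpha m$ and $\operatorname{Var}Z\le0.2\alpha^2m^2$. So $|Z-m|\le10\alpha m$ with probability at least $0.95$. The added noise is $O(D/\epsilon)$ with probability at least $0.99$. Finally, replace $\alpha$ by $\alpha/10$. □

### 3.3 Analysis of the Subroutines

*Proof of Lemma 1.* (a) The expected sample size is $n/b\le\sqrt{n/d_0}$. Let $G,G'$ differ at vertex $w$, and let $L_G$ be the density of $\hat H$ on $G$ given that $w$ is not sampled. All other degrees differ by at most 1 between the two graphs. So $H$ differs by at most 1 on any sample that avoids $w$, and $L_G\le e^{1/b}L_{G'}$.

Inserting one vertex into a sample changes $H$ by at most $b$. Hence the density of $\hat H$ on $G$ lies between $(1-1/b)L_G$ and $(1+(e-1)/b)L_G$, and likewise on $G'$. The ratio of the two densities is at most $e^{1/b}\frac{1+2/b}{1-1/b}\le e^{5/b}\le e^{\epsilon/3}$.

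(b) Fix $h$ vertices of degree at least $h$, and suppose $B$ of them are sampled. Then $H\ge\min(bB,h)$. A Chernoff bound and the Laplace tail give, on every graph,

$$\Pr[\hat H<h/4]\le\Pr[bB<h/2]+\Pr[\mathrm{Lap}(b)<-h/4]\le2e^{-h/(8b)}. \tag{3}$$

The event $\theta<4h$ requires both $h>50b$ and $\hat H<h/4$, so its probability is below $0.01$.

If $B'$ vertices of degree greater than $h$ are sampled, then $H\le\max(h,bB')$, and $\mathbb E[bB']\le h$. By Markov's inequality and the Laplace tail, $\hat H\le100h+4b$ with probability at least $0.98$. In that case $M\le\max(nd_0,h^2)\le2m$ by (1).

(c) We always have $\theta\le1600\sqrt M+264b$ and $M\ge nd_0$. So $n\theta/M=O(\sqrt{n/d_0}+1/(\epsilon d_0))$ with certainty. By (3) and $\theta\ge200b$,

$$\mathbb E\,e^{2h/\theta}\le e^{1/2}+2e^{-h/(8b)}e^{h/(100b)}\le4.\qquad\square$$

Lemmas 2 and 3 rest on three properties of FREE. Let $x_v(t)$ be the probability that FREE$(v,t)$ returns 1. Let $T_v(t)$ be the expected number of calls in its recursion tree, including the root. Each call accounts for at most two queries.

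Even without early stopping, the expected number of calls at depth $i$ is at most $(nt)^i/i!$. So the recursion ends almost surely, and $T_v(t)\le e^{nt}$. By construction, $x_v$ is nonincreasing and $T_v$ is nondecreasing.

The points whose recursive calls would return 1 form a Poisson process of intensity $g_v(\tau)=\sum_{u\in N(v)}x_u(\tau)$. A point at time $\tau$ is processed exactly when this process has no earlier point, which has probability $x_v(\tau)$. Writing $S_v=\sum_{u\in N(v)}T_u$, we get

$$x_v(t)=\exp\Big(-\int_0^tg_v(\tau)\,d\tau\Big),\qquad T_v(t)=1+\int_0^tx_v(\tau)S_v(\tau)\,d\tau. \tag{4}$$

In particular, $\dot x_v=-x_vg_v$ and $\dot T_v=x_vS_v$.

**Lemma 4.** *The following hold for every graph and every $t>0$.*

- *(a) $x_v(t)\ge e^{-d_vt}$ and $x_v(t)g_v(t)\le1/(et)$.*
- *(b) Let $G'$ be $G$ with all edges at $w$ removed. Let $x'_v$ be the probabilities on $G'$ for $v\ne w$, and put $x'_w\equiv0$. Then $\sum_v|x_v(t)-x'_v(t)|\le1$.*
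- *(c) $\sum_vx_v(t)S_v(t)=2m$ and $\sum_vT_v(t)=n+2mt$.*

*Proof.* (a) The function $g_v$ is nonincreasing and at most $d_v$. So (4) gives $e^{-d_vt}\le x_v(t)\le e^{-tg_v(t)}$. Now use $ye^{-ty}\le1/(et)$.

(b) Both $x$ and $x'$ solve $\dot x_v=-x_v\sum_{u\in N(v)}x_u$ on $G$. Put $\delta=x-x'$. For almost every $t$,

$$\frac d{dt}\sum_v|\delta_v|=-\sum_{uv\in E}(\operatorname{sgn}\delta_u+\operatorname{sgn}\delta_v)(x_ux_v-x'_ux'_v).$$

If the first factor of a summand is positive, then $\delta_u,\delta_v\ge0$ and the second factor is nonnegative. The negative case is symmetric. So the absolutely continuous function $\sum_v|\delta_v|$ is nonincreasing, and it starts at 1.

(c) Let $P=\sum_vx_vS_v=\sum_ug_uT_u$. Differentiating first the $x$ factors and then the $T$ factors gives

$$\dot P=\sum_v\dot x_vS_v+\sum_ug_u\dot T_u=-\sum_vx_vg_vS_v+\sum_ug_ux_uS_u=0 .$$

Thus $P(t)=P(0)=2m$. The second identity follows because $\sum_v\dot T_v=P$. □

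KEEP$(v,D)$ returns 1 with probability $\varphi(x_v(1/D))$, where

$$\varphi(x)=\frac4r\sum_{i=r/4+1}^{r/2}\Pr[\mathrm{Bin}(r,x)\ge i].$$

Here $\varphi(0)=0$ and $\varphi'(x)=4\Pr[r/4\le\mathrm{Bin}(r-1,x)<r/2]$. Markov's and Hoeffding's inequalities give

$$0\le\varphi'(x)\le\min(4,16x),\qquad\varphi(x)\le4x,\qquad\varphi(x)\ge1-e^{-r/8}\ge1-\tfrac1K\ \text{ for }x\ge\tfrac34. \tag{5}$$

For a call COUNT$(D,\theta,\rho)$, write $z_v=\varphi(x_v(1/D))$ and $y_v=\varphi(x_v(1/\theta))$. Let $X_v$ be the value of $X$ after step 3, given that step 2 drew $v$. By (5) and Lemma 4(a),

$$x_v(1/D)\sum_{u\in N(v)}z_u\le\frac{4D}e\le\frac{3D}2. \tag{6}$$

*Proof of Lemma 2.* Node-neighbors become equal once the edges at one vertex $w$ are removed. It therefore suffices to prove the bound $400D$ for $G$ and $G'$ as in Lemma 4(b). Primes refer to $G'$, with $x'_w=y'_w=z'_w=0$. With this convention, $X'_v$ is distributed as the count on $G$ in which the KEEP coins have the primed probabilities. Inequality (6) also holds for the primed quantities.

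*Step 1: coupling the counts.* Give each ordered pair $(v,u)$ with $u\in N(v)$ an independent Poisson$(1/\theta)$ number of potential probes. Such a probe contributes

$$I=a_va_u\mathbf 1\{\xi\le(1+s_v-s_u)/2\}$$

to $X_v$, where $\xi$ is uniform on $(0,1)$. Use the same probes and the same $\xi$ in both runs. Couple each coin with its primed version through a shared uniform variable. The four coins in $I$ are independent, so

$$\Pr[I>I']\le(z_v-z'_v)_+z_u+z_v(z_u-z'_u)_++z_vz_u\big(|y_v-y'_v|+|y_u-y'_u|\big).$$

Summed over ordered pairs, the right side equals

$$2\sum_v\big[(z_v-z'_v)_++z_v|y_v-y'_v|\big]\sum_{u\in N(v)}z_u .$$

With $\delta=x-x'$, (5) bounds the bracket by $16x_v(1/D)\big[\delta_v(1/D)_++|\delta_v(1/\theta)|\big]$. By (6), the sum is at most $48D\sum_v\big[\delta_v(1/D)_++|\delta_v(1/\theta)|\big]$. Adding the symmetric bound for $\Pr[I'>I]$ and applying Lemma 4(b) gives

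$$\sum_v\mathbb E|X_v-X'_v|\le144D/\theta. \tag{7}$$

*Step 2: from expectations to quantiles.* By Poisson splitting, $Y=\sum_{i=1}^KiN_i$. Here the $N_i$ are independent Poisson variables with means $\nu_i=\rho\theta\sum_v\Pr[\min(X_v,K)=i]$. By (7),

$$W:=\sum_{j=1}^K\Big|\sum_{i=j}^K(\nu_i-\nu'_i)\Big|\le\rho\theta\sum_v\sum_{j\ge1}\big|\Pr[X_v\ge j]-\Pr[X'_v\ge j]\big|\le144\rho D .$$

For $\lambda\in[0,1]$, let $F_\lambda$ and $f_\lambda$ be the distribution function and the density of $Y+\mathrm{Lap}(K)$ when the means are $(1-\lambda)\nu+\lambda\nu'$. The function $F_\lambda(y)$ is continuously differentiable in $(\lambda,y)$. The density is a mixture of shifted Laplace densities, so $0<f_\lambda(y-c)\le ef_\lambda(y)$ for $0\le c\le K$.

For a Poisson variable $N$ of mean $\nu$ and a bounded function $\psi$, we have $\frac d{d\nu}\mathbb E\psi(N)=\mathbb E[\psi(N+1)-\psi(N)]$. Therefore

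$$\begin{aligned}\partial_\lambda F_\lambda(y)&=\sum_{i=1}^K(\nu'_i-\nu_i)\big(F_\lambda(y-i)-F_\lambda(y)\big)\\&=\sum_{j=1}^K\Big(\sum_{i=j}^K(\nu_i-\nu'_i)\Big)\big(F_\lambda(y-j+1)-F_\lambda(y-j)\big).\end{aligned}$$

The last factor lies in $[0,ef_\lambda(y)]$, so $|\partial_\lambda F_\lambda(y)|\le eWf_\lambda(y)$. By the implicit function theorem, $|\partial_\lambda F_\lambda^{-1}(p)|\le eW$. Integrating over $\lambda$ and dividing by $\rho$ shows that the $p$-quantiles of the two outputs differ by at most $144eD<400D$. □

*Proof of Lemma 3.* (a) Adding the two orientations of each edge gives

$$\theta\sum_v\mathbb EX_v=\sum_v\sum_{u\in N(v)}z_vz_u\frac{1+y_v-y_u}2=\sum_{uv\in E}z_uz_v .$$

If $d_v\le D/4$, then $x_v(1/D)\ge e^{-1/4}>3/4$, and so $z_v\ge1-\alpha$. Hence

$$m-2\alpha m-\sum_{v:\,d_v>D/4}d_v\le\theta\sum_v\mathbb EX_v\le m. \tag{8}$$

We next split $X_v=A_v+B_v$ into nonnegative parts with

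$$\mathbb EA_v^2\le7d_v/\theta,\qquad\mathbb EB_v\le d_v/(K\theta). \tag{9}$$

*Case $\theta=D$.* Take $B_v=0$ and put $\mu=\sum_{u\in N(v)}z_u/D\le d_v/\theta$. Given $a_v=1$ and $s_v$, the count is Poisson with mean at most $\mu$. By (5) and (6), $z_v\mu\le6$. So $\mathbb EX_v^2\le z_v(\mu+\mu^2)\le7\mu$.

*Case $\theta\ge4h$.* A vertex $u$ with $d_u\le h$ has $x_u(t)>3/4$ for all $t\le1/\theta$, so $y_u\ge1-1/K$. Let $B_v$ be the contribution of the probes with $d_u\le h$ and $s_u=0$. This gives the second bound in (9).

Put $\mu=d_v/\theta$. Given $a_v$ and $s_v$, the remainder $A_v$ is Poisson with mean at most $\mu$. If $s_v=0$, a probe can contribute only when $s_u=0$. In that case only neighbors of degree greater than $h$ contribute to $A_v$, so its mean is also at most $h/\theta\le1/4$. Hence $\mathbb EA_v^2\le\mu+y_v\mu^2+\mu/4$.

At least $d_v-h$ neighbors of $v$ have degree at most $h$. So (4) gives $x_v(1/\theta)\le e^{3/16-3\mu/4}$, and $y_v\mu\le4\mu e^{3/16-3\mu/4}<3$. This proves (9).

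We have $(X_v-K)_+\le A_v^2/(4K)+B_v$ and $\min(X_v,K)^2\le2A_v^2+2KB_v$. By (9),

$$\theta\sum_v\mathbb E(X_v-K)_+\le6\alpha m,\qquad\theta\sum_v\mathbb E\min(X_v,K)^2\le32m .$$

Since $Y$ is compound Poisson,

$$\mathbb EZ=\theta\sum_v\mathbb E\min(X_v,K),\qquad\operatorname{Var}Z=\frac\theta\rho\sum_v\mathbb E\min(X_v,K)^2+\frac{2K^2}{\rho^2}.$$

Together with (8), this proves (a).

(b) Let $\theta_0=\min(\theta,D)$. By Lemma 4(c) and the monotonicity of $T_v$, the expected total number of calls to FREE caused by step 2 is at most

$$2r\rho\theta_0\sum_vT_v(1/\theta_0)=2r\rho(n\theta_0+2m).$$

The ordered pair $(v,u)$ is probed $\rho z_v$ times in expectation. So step 3 causes at most $2r\rho C$ expected calls, where $C=\sum_vz_vS_v(1/\theta_0)$.

If $\theta_0=D$, then (5) and Lemma 4(c) give $C\le8m$. Otherwise $\theta_0=\theta$. Every vertex $v$ of degree at most $h$ has $x_v(1/\theta)\ge e^{-h/\theta}$, so $d_u\le h+e^{h/\theta}g_u(1/\theta)$ for all $u$. By Lemma 4(c),

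$$C\le\sum_ud_uT_u(1/\theta)\le h(n+2m/\theta)+2me^{h/\theta}.$$

Since $m\le nh$ and $h\le\theta e^{h/\theta}$, both $n\theta_0+2m$ and $C$ are $O(n\theta e^{2h/\theta})$. □

## 4 LOWER BOUNDS

We first recall the standard reason for the additive error (compare [10]). Let $k'=\lfloor1/\epsilon\rfloor$. Removing the edges at the $k'$ vertices of largest degree lowers $\bar d$ by at least $\Lambda_{k'}/n$. It changes output probabilities by a factor of at most $e$. Since $\frac56+\frac5{6e}>1$, no $\epsilon$-node-DP algorithm has error below $\Lambda_{k'}/(2n)$ with probability $5/6$ on both graphs. The additive term in Theorem 2 exceeds this by a factor $O(k/k')=O(\log\log\frac{16}{\alpha\epsilon})$.

We now bound the number of queries. We use the fact that, under $\epsilon$-node-DP, changing the edges at $t$ vertices moves the output distribution by at most $t\epsilon$ in total variation.

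The first theorem shows that the second term of $Q$ is necessary up to the factor $\log(2/\alpha)$. Hiding a sparse graph behind high-degree vertices is an idea from the vertex cover lower bound of Parnas and Ron [16]. A query cost of privacy was shown for a different problem in [3].

**Theorem 4.** *There is a constant $c>0$ such that the following holds for $\alpha\le1/10$, $1\le d_0\le c/\epsilon$ and $1/\epsilon\le c\alpha^2n$. Suppose an $\epsilon$-node-DP algorithm has error at most $\alpha\bar d$, with probability at least $5/6$, on every $(40d_0+2\log_2n)$-bounded graph with $\bar d\ge d_0$. If it makes at most $q$ expected queries on every graph, then $q=\Omega(1/(\alpha^2\epsilon d_0))$.*

*Proof.* Put $N=\lfloor n/4\rfloor$, $\kappa=\lfloor1/(40\epsilon)\rfloor$, $\pi_0=4d_0/\kappa$ and $\pi_1=(1+6\alpha)\pi_0$. For small $c$, we have $N\ge n/5$, $2\kappa\le N$, $\pi_1\le1/2$ and $\alpha^2\pi_0N\ge100$.

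Take vertices $u_g,v_g,w_g$ for $g\in\mathbb Z_N$ and hubs $A_i,B_i$ for $1\le i\le\kappa$. All other vertices are isolated. Draw independent bits $\beta_g$ with a common mean $\pi\in\{\pi_0,\pi_1\}$. For each pair $(g,i)$, insert the following edges:

- if $\beta_g=0$, the edges $A_iu_{g+i}$ and $B_iv_{g+2i}$;
- if $\beta_g=1$, the edges $u_{g+i}v_{g+2i}$, $A_iw_g$ and $B_iw_g$.

The resulting graph $G$ is simple, because $(g+i,g+2i)$ determines $(g,i)$. Store the edges of $(g,i)$ at position $i$ in the lists of $u_{g+i}$ and $v_{g+2i}$, and at position $g$ in the lists of the two hubs. List the neighbors of $w_g$ in a fixed order. Each $u_g$ and $v_g$ has degree $\kappa$, and each hub has degree $N$. So every query is answered by revealing at most one bit, and the query determines which bit.

Remove the edges at the hubs to get $G^\circ$, whose average degree is $\frac{2\kappa}n\sum_g\beta_g$. By Chebyshev's inequality, $\sum_g\beta_g\in(1\pm\alpha)\pi N$ with probability at least $0.99$. In that case the average degree is at least $d_0$.

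In $G^\circ$, only the $u_g$ and $v_g$ have edges. Their degrees are distributed as $\mathrm{Bin}(\kappa,\pi)$, with mean at most $6.4d_0$. A binomial variable exceeds $t$ with probability at most $2^{-t}$ once $t$ is at least six times its mean. So $G^\circ$ satisfies the degree bound with probability at least $1-1/n\ge0.99$.

Since $(1+\alpha)^2\pi_0<(1-\alpha)^2\pi_1$, thresholding the output on $G^\circ$ identifies $\pi$ with probability at least $5/6-0.02$. By privacy, the same test succeeds on $G$ with probability at least $5/6-0.02-2\kappa\epsilon>3/4$. By Pinsker's inequality, the KL divergence between the two transcript distributions on $G$ is then at least $1/2$.

By the chain rule, that divergence is at most the expected number of revealed bits under $\pi_0$ times the divergence of one bit. This is at most

$$q\,\frac{(\pi_1-\pi_0)^2}{\pi_1(1-\pi_1)}\le72q\alpha^2\pi_0 .$$

Hence $q\ge\kappa/(576\alpha^2d_0)$. □

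**Corollary 1.** *Fix $\alpha\le1/10$. There are constants $c_1,c_2,C>0$ such that the following holds for $1\le d_0\le c_2n$, $\ C\log n/n\le\epsilon\le1$ and $D=c_1\epsilon nd_0$. Consider $\epsilon$-node-DP algorithms that have error at most $\alpha\bar d$, with probability at least $5/6$, on every $D$-bounded graph with $\bar d\ge d_0$. The optimal expected number of queries, in the worst case over all graphs, is*

$$\Theta\Big(\sqrt{n/d_0}+\frac1{\epsilon d_0}\Big).$$

*Proof.* For small $c_1$, the upper bound is Theorem 3 with $\alpha/2$ in place of $\alpha$.

If $D<4\sqrt{nd_0}$, then $\frac1{\epsilon d_0}>\frac{c_1}4\sqrt{n/d_0}$. For small $c_2$ and large $C$, Theorem 4 applies and gives the lower bound.

Otherwise $\frac1{\epsilon d_0}=O(\sqrt{n/d_0})$, and we use the non-private argument of [11, 13]. Take a $2\lceil d_0\rceil$-regular graph on $\lceil n/2\rceil$ vertices and leave the rest isolated. Plant a clique on $\lceil2\sqrt{nd_0}\rceil+1$ random isolated vertices. This at least doubles $\bar d$, and both graphs are $D$-bounded. The answer to any fixed query changes with probability $O(\sqrt{d_0/n})$. Distinguishing the two graphs therefore takes $\Omega(\sqrt{n/d_0})$ expected queries on the first one. □

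Finally, we show why we had to leave the query model of [18].

**Theorem 5.** *Let $1\le d_0\le\min(n,1/\epsilon)/120$. Suppose an $\epsilon$-node-DP algorithm uses only degree queries. Suppose also that it returns a value in $[\bar d/3,3\bar d]$, with probability at least $5/6$, on every $44d_0$-bounded graph with $\bar d\ge d_0$. Then it makes at least $n/(120d_0)$ expected queries on some such graph.*

*Proof.* Put $a=2\lceil d_0\rceil$ and $t=10a$, so that $t\le40d_0\le n/3$ and $t\epsilon\le1/3$. Fix an $11a$-regular graph $G_1$ on $V$, and let $q$ be the expected number of queries on it. Choose a uniform set $W$ of $t$ vertices. Let $G_0$ be $a$-regular on $V\setminus W$, with $W$ isolated. Circulant graphs provide both $G_1$ and $G_0$. Form $G_2$ from $G_0$ by joining all of $W$ to all of $V\setminus W$.

The accuracy guarantee covers $G_0$ and $G_1$, and $3a<11a/3$. So their output distributions, averaged over $W$, are at total variation distance at least $2/3$. By privacy, the distance between the outputs on $G_0$ and $G_2$ is at most $1/3$.

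The degrees of $G_1$ and $G_2$ agree outside $W$, and the run on $G_1$ queries $W$ with probability at most $qt/n$. So the distance between the outputs on $G_1$ and $G_2$ is at most $qt/n$. Hence $qt/n\ge1/3$. □

## 5 DISCUSSION

For fixed accuracy, Corollary 1 shows that node privacy costs only a constant factor in queries down to $\epsilon\approx1/\sqrt{nd_0}$. Below that point, the complexity is $\Theta(1/(\epsilon d_0))$.

Compared with [18], our estimators need neighbor queries, and their additive error depends on the largest degrees. Section 4 shows that node privacy forces both changes. In particular, edge-private estimators remain more accurate when about $1/\epsilon$ vertices cover most of the edges.

Several questions remain open. Our query bounds hold in expectation, and our constants are large. We have not determined the optimal dependence on $\alpha$ in the first term of $Q$, or whether the double logarithm in Theorem 2 is needed. It is also open whether stable vertex selection of this kind gives sublinear node-private estimators for triangles and other subgraphs.

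## REFERENCES

[1] I. Aden-Ali, A. Sealfon, A. Smith, T. Steinke, and J. Ullman. Node differential privacy via node-stable graph projections. arXiv:2611.33672, 2026.

[2] S. Behnezhad. Time-optimal sublinear algorithms for matching and vertex cover. In *FOCS*, 2021.

[3] J. Blocki, H. Fichtenberger, E. Grigorescu, and T. Mukherjee. Differential privacy and sublinear time are incompatible sometimes. arXiv:2407.07262, 2024.

[4] J. Blocki, E. Grigorescu, and T. Mukherjee. Privately estimating graph parameters in sublinear time. In *ICALP*, 2022. arXiv:2202.05776.

[5] J. Blocki, E. Grigorescu, T. Mukherjee, and S. Zhou. How to make your approximation algorithm private: A black-box differentially-private transformation for tunable approximation algorithms of functions with low sensitivity. arXiv:2210.03831, 2022.

[6] W.-Y. Day, N. Li, and M. Lyu. Publishing graph degree distribution with node differential privacy. In *SIGMOD*, 2016.

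[7] C. Dwork and A. Roth. The algorithmic foundations of differential privacy. *Foundations and Trends in Theoretical Computer Science*, 2014.

[8] T. Eden, D. Ron, and C. Seshadhri. Sublinear time estimation of degree distribution moments: The degeneracy connection. arXiv:1604.03661, 2016.

[9] T. Eden and C. Seshadhri. A note on approximating the average degree of bounded arboricity graphs. arXiv:2603.08694, 2026.

[10] J. Fang, W. Dong, and K. Yi. Shifted inverse: A general mechanism for monotonic functions under user differential privacy. In *CCS*, 2022.

[11] U. Feige. On sums of independent random variables with unbounded variance, and estimating the average degree in a graph. In *STOC*, 2004.

[12] H. Fichtenberger, A. Gentle, T. Mukherjee, and S. Sen. Private graph property testing. arXiv:2609.14394, 2026.

[13] O. Goldreich and D. Ron. Approximating average parameters of graphs. *Random Structures & Algorithms*, 2008.

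[14] S. P. Kasiviswanathan, K. Nissim, S. Raskhodnikova, and A. Smith. Analyzing graphs with node differential privacy. In *TCC*, 2013.

[15] H. N. Nguyen and K. Onak. Constant-time approximation algorithms via local improvements. In *FOCS*, 2008.

[16] M. Parnas and D. Ron. Approximating the minimum vertex cover in sublinear time and a connection to distributed algorithms. *Theoretical Computer Science*, 2007.

[17] S. Raskhodnikova and A. Smith. Lipschitz extensions for node-private graph statistics and the generalized exponential mechanism. In *FOCS*, 2016.

[18] H. Sivasubramaniam, H. Li, and X. He. Differentially private sublinear average degree approximation. 2020.

[19] J. Tětek. Additive noise mechanisms for making randomized approximation algorithms differentially private. arXiv:2211.03695, 2022.

[20] Y. Yoshida, M. Yamamoto, and H. Ito. An improved constant-time approximation algorithm for maximum matchings. In *STOC*, 2009.
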